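# Noisy Matrix Completion: Exact Statistical Guarantees for Convex Relaxation via Matrix Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exact estimation error of nuclear norm penalized least squares in noisy matrix completion. For every regularization parameter $\lambda\ge(2+\gamma)\sigma\sqrt{np}$, the solution is unique and has rank at most $r$. To first order in the Frobenius, spectral and entrywise norms, it equals singular value soft thresholding in a denoising model. This gives the Frobenius and spectral errors with their constants, at every signal-to-noise ratio. The number $2$ is sharp, since entrywise accuracy fails below it.

No bound on the condition number is needed. The sample size is $\mu rn\,\mathrm{polylog}(n)$ whenever the singular values exceed $3\lambda/p$, and for arbitrary singular values whenever $\mu r^3\le n$. The proof expands the optimality condition in the sampling mask and the noise, and controls all terms by one moment estimate.

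## 1 Introduction

Let $M^\star\in\mathbb R^{n\times n}$ be an unknown matrix of rank $r$, observed through
$$M_{ij}=M^\star_{ij}+E_{ij},\qquad (i,j)\in\Omega,$$
where $\Omega$ is a random set of density $p$ and $E$ is noise of level $\sigma$. The standard convex estimator is
$$Z_{\rm cvx}\in\arg\min_Z\ \tfrac12\sum_{(i,j)\in\Omega}(Z_{ij}-M_{ij})^2+\lambda\|Z\|_*.\tag{1}$$
This paper asks how large its error is, how small $\lambda$ may be, and how many samples it needs.

### 1.1 Convex relaxation: what earlier theory leaves open

The benchmark is the theorem of Chen, Chi, Fan, Ma and Yan [CCFMY20]. Write $\tau=\sigma\sqrt{n/p}$. Let $\mu$, $\kappa$ and $\sigma_{\min}$ be the incoherence, the condition number and the least nonzero singular value of $M^\star$. They assume
$$np\ge C\kappa^4\mu^2r^2\log^3n,\qquad \sigma_{\min}\ge C\tau\sqrt{\kappa^4\mu r\log n},\qquad \lambda=C_\lambda\sigma\sqrt{np},\tag{2}$$
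with large unspecified constants. They bound the Frobenius, spectral and entrywise errors by constant multiples of
$$\frac{\kappa\tau}{\sigma_{\min}}\|M^\star\|_{\rm F},\qquad \kappa\tau,\qquad \sqrt{\kappa^3\mu r\log n}\,\frac{\tau}{\sigma_{\min}}\|M^\star\|_\infty,\tag{3}$$
and they show that every minimizer is close to having rank $r$. They pose the dependence on $r$ and $\kappa$ as an open problem. Even for rank one, their theorem identifies neither the admissible values of $C_\lambda$ nor the constants in the error.

### 1.2 A detour: matrix denoising

Let $\mathcal P_\Omega$ set the entries outside $\Omega$ to zero, and let $S_\theta$ replace each singular value $x$ of a matrix by $(x-\theta)_+$. Define
$$\theta=\lambda/p,\qquad Z_{\rm svt}=S_\theta\big(M^\star+p^{-1}\mathcal P_\Omega(E)\big).$$
This matrix cannot be computed from the data, because it uses all of $M^\star$. It solves a denoising problem, however, and such problems admit exact analysis. We will show that $Z_{\rm cvx}$ behaves like $Z_{\rm svt}$.

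### 1.3 Models and main results

#### 1.3.1 Models and assumptions

**Assumption 1.**

(a) The events $\{(i,j)\in\Omega\}$ are independent and have probability $p$.

(b) The $E_{ij}$ are i.i.d. and independent of $\Omega$. They have mean zero, variance at most $\sigma^2$, and sub-Gaussian norm at most $K\sigma$.

(c) The matrix $M^\star$ is fixed, with compact SVD $U\Sigma V^\top$ and singular values $\sigma_1^\star\ge\dots\ge\sigma_r^\star=\sigma_{\min}>0$. It satisfies $\|U\|_{2,\infty},\|V\|_{2,\infty}\le\sqrt{\mu r/n}$.

This assumption is in force throughout. Here $\|\cdot\|$ is the spectral norm, $\|\cdot\|_\infty$ is the largest absolute entry, and $\|\cdot\|_{2,\infty}$ is the largest row norm. Constants hidden in $\lesssim$ and $O(\cdot)$ depend only on $K$ and on the parameter $\gamma$ or $\ell$ below, and $n$ is large in terms of these. The letter $A$ denotes a sufficiently large absolute constant.

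#### 1.3.2 Theoretical guarantees: when the signal is strong

**Theorem 1.** *Let the noise have variance $\sigma^2>0$, and take $\lambda=\ell\sigma\sqrt{np}$ for any fixed $\ell>2$. Suppose that $np\ge\mu r\log^{2A+1}n$ and $\sigma_{\min}/\tau\to\infty$. With probability $1-O(n^{-10})$, the minimizer of (1) is unique, has rank $r$, and obeys*
$$\|Z_{\rm cvx}-M^\star\|_{\rm F}^2=(\ell^2+2+o(1))\,r\tau^2,\qquad \|Z_{\rm cvx}-M^\star\|=\Big(\frac{\ell+\sqrt{\ell^2+4}}2+o(1)\Big)\tau,$$
$$\|Z_{\rm cvx}-M^\star\|_\infty\lesssim\tau\,\frac{\mu r+\log n}{n}.$$

The rank and the condition number may both grow with $n$.

#### 1.3.3 Theoretical guarantees: arbitrary singular values

Theorem 1 is a special case of the next two results. Set
$$\varepsilon=\sqrt{\frac{\chi\mu r}{np}}\,\log^An,\qquad \chi=\begin{cases}1&\text{if }\sigma_{\min}\ge3\theta,\\ 1+\mu r^3/n&\text{otherwise.}\end{cases}$$

**Theorem 2 (Equivalence with denoising).** *Fix $\gamma>0$. Suppose that $\lambda>0$, $\lambda\ge(2+\gamma)\sigma\sqrt{np}$ and $\varepsilon\le1$. With probability $1-O(n^{-10})$:*

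1. *The minimizer of (1) is unique, has rank at most $r$, and obeys*
$$\|Z_{\rm cvx}-Z_{\rm svt}\|\le\varepsilon\theta,\qquad\|Z_{\rm cvx}-Z_{\rm svt}\|_{\rm F}\le\varepsilon\theta\sqrt r,\qquad\|Z_{\rm cvx}-Z_{\rm svt}\|_\infty\le\varepsilon\theta\,\frac{\mu r}n.$$

2. *Its error satisfies $\|Z_{\rm cvx}-M^\star\|\le3\theta$, $\|Z_{\rm cvx}-M^\star\|_{\rm F}\le3\theta\sqrt{2r}$, and*
$$\|Z_{\rm cvx}-M^\star\|_\infty\lesssim\frac\theta n\Big(\mu r+\sqrt{\mu r\log n}+\min\Big\{1,\frac\theta{\sigma_{\min}}\Big\}\log n\Big).$$

**Theorem 3 (Exact errors and the threshold).** *Let the noise have variance $\sigma^2>0$, and take $\lambda=\ell\sigma\sqrt{np}$ with $\ell>0$ fixed. Put $x_i=\sigma_i^\star/\tau$ and $a_i=(x_i+1/x_i-\ell)_+\mathbf 1\{x_i>1\}$.*

1. *If $\ell>2$ and $\varepsilon\to0$, then with probability $1-O(n^{-10})$,*
$$\tau^{-2}\|Z_{\rm cvx}-M^\star\|_{\rm F}^2=\sum_{i=1}^r\Big[(x_i-a_i)^2+\frac{2a_i}{x_i}\Big]+o(r),$$
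$$\tau^{-1}\|Z_{\rm cvx}-M^\star\|=\max_i\frac{x_i-a_i+\sqrt{(x_i-a_i)^2+4a_i/x_i}}2+o(1).$$

2. *If $\ell<2$ and $np\to\infty$, then with probability tending to one, every minimizer has $\|Z_{\rm cvx}-M^\star\|_\infty\ge c_\ell\sigma$. The constant $c_\ell>0$ depends only on $\ell$.*

These results improve on (2)–(3) in several ways.

- *Exact constants.* The squared Frobenius error is at most $(\ell^2+2+o(1))r\tau^2$, and strong signals attain this value. As $\ell\downarrow2$ it approaches $6r\tau^2$, three times the oracle risk of [CP10].
- *Sharp tuning.* Every $C_\lambda>2$ works. For bounded $r,\mu,\kappa$, the entrywise bound in (3) is $o(\sigma)$, so it is false for every $C_\lambda<2$.
- *Sample size.* The signal condition in (2) gives $\chi=1$. Under that condition, $\kappa^4\mu^2r^2$ is replaced by $\mu r$ for all three norms. This is optimal up to logarithms [CT10].
- *Error rates.* Under (2), the three quantities in (3) are at least $\kappa\tau\sqrt r$, $\kappa\tau$ and $\kappa^{3/2}\tau\mu r\sqrt{\log n}/n$, when $\mu$ is the least valid incoherence parameter. Theorem 2 gives bounds at least as strong, with no factor of $\kappa$.

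The price is a larger power of $\log n$ in the sample size; see Section 4.

## 2 Strategy and novelty

Rescale the problem so that $\theta=1$, and put
$$b=\Big(\frac2{2+\gamma}\Big)^{1/6},\qquad\nu=\sqrt{\frac{\mu r}n},\qquad\rho=\frac\nu{\sqrt p},\qquad L=\log^3n,\qquad\delta=\frac\varepsilon L.$$
Then $2\tau\le b^6<1$.

We identify an $n\times n$ matrix $B$ with its *dilation* $\begin{pmatrix}0&B\\B^\top&0\end{pmatrix}$. This preserves spectral and entrywise norms, and doubles inner products and nuclear norms. Thus $M^\star=F\Lambda F^\top$, where $F=\mathrm{diag}(U,V)$ and $\Lambda$ is the dilation of $\Sigma$. The map $S_1$ becomes the function $f(y)=\mathrm{sgn}(y)(|y|-1)_+$ applied to eigenvalues.

Let $H$ and $\Xi$ be the dilations of $p^{-1}\mathcal P_\Omega(E)$ and of $(p^{-1}\mathbf 1\{(i,j)\in\Omega\}-1)_{ij}$. The symbol $\circ$ denotes the entrywise product.

### 2.1 Optimality as a fixed point equation

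A matrix $Z$ solves (1) if and only if $W=p^{-1}\mathcal P_\Omega(M-Z)$ lies in $\partial\|Z\|_*$. This is equivalent to $Z=f(Z+W)$. In terms of $N=Z+W-M^\star$, it reads
$$N=H-\Xi\circ\Delta(N),\qquad\text{where }\Delta(N)=f(M^\star+N)-M^\star.\tag{4}$$
Since $Z_{\rm svt}=M^\star+\Delta(H)$, we must show that $\Xi\circ\Delta(N)$ is negligible. The difficulty is that $\Delta(N)$ depends on $\Xi$ through the nonsmooth function $f$.

### 2.2 Isolating the nonsmooth part

The first two lemmas confine both the nonsmoothness and the singular values of $M^\star$ to matrices of size $2r\times2r$. In these lemmas $N$ may be a self-adjoint operator on any real Hilbert space, $F$ is an isometry into that space, and $M^\star=F\Lambda F^\top$. The proofs are in Appendix A.

**Lemma 1 (Core representation).** *Let $\|N\|\le b$ and $f_j(y)=f(y)y^{-j}$. Define the cores*
$$\Phi_j(N)=\Lambda F^\top f_{j+2}(M^\star+N)F\Lambda-\mathbf 1\{j=0\}\Lambda.$$
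*Then $\|\Phi_j(N)\|\le5$ for all $j$, $\|\Phi_j(N)\|\le8/\sigma_{\min}$ for $j\ge2$, and*
$$\Delta(N)=\sum_{k,l\ge0}N^kF\,\Phi_{k+l}(N)\,F^\top N^l.\tag{5}$$

**Lemma 2 (Cores depend only on moments).** *Let $(N,F)$ and $(N',F')$ be two such pairs with the same $\Lambda$. If*
$$\sum_{k\ge1}\|F^\top N^kF-F'^\top N'^kF'\|\le\eta\le\tfrac12,$$
*then $\sup_j\|\Phi_j(N)-\Phi_j(N')\|\lesssim\eta\log(1/\eta)$.*

### 2.3 Construction of an approximate fixed point

Substituting (5) into (4) repeatedly produces nested products of $H$, $\Xi$ and matrices $FBF^\top$. Appendix B shows that each $H$ contributes essentially $2\tau$ to the norm of such a product, while each $\Xi$ contributes $\rho\,\mathrm{polylog}(n)$. This explains both the threshold and the sample size. Appendix C deals with the randomness of the cores and proves the following.

**Lemma 3.** *Under the hypotheses of Theorem 2, with probability $1-O(n^{-10})$, we have $\|H\|\le b^5$, and there is a dilation $N$ with $\|N\|\le b^3$ such that:*

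(a) *$\|N-H+\Xi\circ\Delta(N)\|_{\rm F}\le n^{-25}$;*

(b) *$\|N-H\|\le\delta$ and $\sum_k\|(N^k-H^k)F\|_{2,\infty}\le\delta\nu$;*

(c) *$|\langle\Xi\circ D,D'\rangle|\le\delta b^{3(k+l)}\|X\|_{\rm F}\|X'\|_{\rm F}$ whenever $D$ is $N^kFX$ or its transpose and $D'$ is $N^lFX'$ or its transpose.*

A deterministic argument, given in Appendix A.3, transfers this to the exact solution.

**Lemma 4.** *For such an $N$, the minimizer of (1) is unique, has rank at most $r$ as an $n\times n$ matrix, and satisfies $\|Z_{\rm cvx}-M^\star-\Delta(N)\|_{\rm F}\le n^{-24}$.*

We also need two facts about the noise, proved in Appendix D. Let $J$ be the Jacobi operator on $\ell_2(\{0,1,\dots\})$ with zero diagonal and off-diagonal entries $\tau$. Let $e$ be the first basis vector, and put $\bar\nu=\sqrt{(\mu r+\log n)/n}$.

**Lemma 5.** *Under the hypotheses of Theorem 2, with probability $1-O(n^{-10})$:*

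(a) *$\|H^kF\|_{2,\infty}\lesssim b^k\bar\nu$ for all $k$;*

(b) *in the setting of part 1 of Theorem 3, $\sum_k\|F^\top H^kF-\langle e,J^ke\rangle I\|=o(1)$.*

### 2.4 Proof of Theorem 2

Lemma 3 gives $\sum_k\|N^k-H^k\|\lesssim\delta$. By Lemma 2, the cores of $N$ and $H$ differ by $O(\delta\log n)$. Compare the two expansions (5) factor by factor, using Lemma 3(b) and Lemma 5(a). This gives
$$\|\Delta(N)-\Delta(H)\|\lesssim\delta\log n,\qquad\|\Delta(N)-\Delta(H)\|_\infty\lesssim\delta\bar\nu^2\log n\lesssim\delta\nu^2\log^2n.$$
Since $\delta=\varepsilon/\log^3n$, Lemma 4 yields the spectral and entrywise bounds of part 1. The Frobenius bound follows because both matrices have rank at most $r$.

For part 2, the inequality $|f(y)-y|\le1$ gives $\|\Delta(H)\|\le2$. This proves the spectral and Frobenius bounds. Separating the terms with $k+l\le1$ in (5), we obtain
$$\|\Delta(H)\|_\infty\lesssim\nu\bar\nu+\bar\nu^2\min\{1,1/\sigma_{\min}\},$$
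which proves the entrywise bound. ∎

### 2.5 Proof of Theorem 3

*Part 1.* Here $\tau=1/\ell$. By Theorem 2 it suffices to evaluate the norms of $\Delta(H)$. Write (5) as $\Delta(H)=Q\mathbf CQ^\top$, where
$$Q=[\,b^{-k}H^kF\,]_{k\ge0},\qquad\mathbf C=(b^{k+l}\Phi_{k+l}(H))_{k,l}.$$
By polar decomposition, $\Delta(H)$ has the same nonzero eigenvalues as $(Q^\top Q)^{1/2}\mathbf C(Q^\top Q)^{1/2}$.

Form the same objects for $N'=J\otimes I_{2r}$ and $F'=e\otimes I_{2r}$. In both models, the $(k,l)$ block of $Q^\top Q$ has norm at most $b^{4(k+l)}$. By Lemma 5(b) and Lemma 2, both $Q^\top Q$ and $\mathbf C$ differ between the models by $o(1)$ in operator norm. The operators being compared have rank at most $4r$. Hence the spectral norms of $\Delta(H)$ and $\Delta(N')$ differ by $o(1)$, and their squared Frobenius norms differ by $o(r)$.

The second model splits along the eigenvectors of $\Lambda$. A diagonal sign change turns $J$ into $-J$ and fixes $e$. So each $i$ contributes two blocks, which up to sign are equivalent to
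$$f(\sigma_i^\star ee^\top+J)-\sigma_i^\star ee^\top.$$
Solving the three-term recurrence shows that $\sigma_i^\star ee^\top+J$ has an eigenvalue outside $[-2\tau,2\tau]$ exactly when $x_i>1$. That eigenvalue is $\tau(x_i+1/x_i)$. Its unit eigenvector $u$ is proportional to $(x_i^{-k})_{k\ge0}$, so $\langle u,e\rangle^2=1-x_i^{-2}$.

The block therefore equals $\tau(a_iuu^\top-x_iee^\top)$. After division by $\tau$, its two possibly nonzero eigenvalues have sum $a_i-x_i\le0$ and product $-a_i/x_i$. Both formulas follow.

*Part 2.* Return to the original $n\times n$ matrices and units. Optimality gives $\|\mathcal P_\Omega(E)-\mathcal P_\Omega(Z_{\rm cvx}-M^\star)\|\le\lambda$. By Mirsky's inequality,
$$\|\mathcal P_\Omega(Z_{\rm cvx}-M^\star)\|_{\rm F}^2\ge\sum_i\big(\sigma_i(\mathcal P_\Omega E)-\lambda\big)_+^2.$$
The entries of $\mathcal P_\Omega(E)/(\sigma\sqrt p)$ are independent and centered, with variance one and fourth moment $O(1/p)=o(n)$. The Marchenko–Pastur theorem under Lindeberg's condition [BS10, Theorem 3.10] applies. It says that the singular value distribution of $\mathcal P_\Omega(E)/(\sigma\sqrt{np})$ converges to the density $\pi^{-1}\sqrt{4-x^2}$ on $[0,2]$.

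Since $\ell<2$, the sum is at least $2c_\ell^2\sigma^2n^2p$ with probability tending to one, for some $c_\ell>0$. Also $|\Omega|\le2n^2p$ with probability tending to one. The claim follows. ∎

## 3 Prior art

For noiseless completion, the work of [CR09, CT10, Che15] led to the sample size $O(\mu rn\log^2n)$. The optimal order $\mu rn\log n$ was obtained recently in [Har26a, YCT+26]. Nonconvex algorithms with sample size linear in $r$ appear in [CLY26, Har26b], and the latter also uses an expansion in powers of a single mask. These results concern exact recovery.

With noise, Candès and Plan [CP10] proved stability with a dimension-dependent loss. The bounds of [KLT11, NW12] are for modified estimators and do not vanish with $\sigma$. The closest work is [CCFMY20], from which we take the plan of building an approximate solution and transferring it through injectivity on a tangent space. Under conditions of the type (2), [CFMY19] found the exact risk of a debiased estimator and [YM23] treated a square-root loss.

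The expression in the Frobenius formula of Theorem 3 is known from fixed-rank denoising [BGN12, GD14]. The constant $6$ is the low-rank minimax constant of soft thresholding [DG14]. Keshavan and Montanari [KM10] derived exact asymptotics for a spectral method in matrix completion. Our contribution is to show that the denoising formulas govern the program (1), with sparse sampling and growing rank.

Trace moments of an expansion in the mask were used by Candès and Tao [CT10] for the noiseless dual certificate, under strong incoherence. Our path count follows Füredi and Komlós [FK81]. Lemma 6 adapts the operator argument of Mingo and Speicher [MS12] so that it gains from incoherence. Lemma 5(a) uses the leave-one-out method, as in [MWCC20].

## 4 Discussion

Several questions remain open.

- *Logarithms.* The exponent $A$ is large and has not been optimized. When $r,\mu,\kappa$ are bounded, the range $\log^3n\lesssim np<\log^{2A}n$ is covered by [CCFMY20] but not by our theorems.
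- *Weak signals of large rank.* We do not know whether the factor $1+\mu r^3/n$ is necessary. It enters only in Appendix C.3.
- *Small penalties.* For $\ell<2$ we show that entrywise accuracy fails, but we do not determine the Frobenius or spectral error.

## A Deterministic lemmas

Throughout this appendix, $Y=M^\star+N$.

### A.1 Proof of Lemma 1

The spectrum of $Y$ outside $[-\|N\|,\|N\|]$ consists of at most $2r$ eigenvalues. If $Yu=yu$ with $|y|>\|N\|$, then
$$u=(y-N)^{-1}M^\star u=\sum_{k\ge0}y^{-k-1}N^kM^\star u.\tag{6}$$
Inserting this on both sides of $f(Y)=\sum f(y)uu^\top$ gives (5).

Since $M^\star=Y-N$,
$$M^\star f_{j+2}(Y)M^\star=f_j(Y)-Nf_{j+1}(Y)-f_{j+1}(Y)N+Nf_{j+2}(Y)N.$$
We have $|f_j|\le1$ for $j\ge1$, and $\|f(Y)-M^\star\|\le2$. Hence $\|\Phi_j\|\le5$.

By Weyl's inequality, an eigenvalue with $|y|>1$ has $|y|\ge\max\{1,\sigma_{\min}-1\}\ge\sigma_{\min}/2$. So $\|f_j(Y)\|\le2/\sigma_{\min}$ for $j\ge2$, which gives the second bound. ∎

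### A.2 Proof of Lemma 2

For nonreal $z$ with $|z|\ge1$, put
$$R_N(z)=F^\top(z-N)^{-1}F,\qquad T_N(z)=\Lambda+\Lambda F^\top(z-Y)^{-1}F\Lambda.$$
The resolvent identity gives
$$T_N=(\Lambda^{-1}-R_N)^{-1}=F^\top\big[(z-N)(z-Y)^{-1}(z-N)-(z-N)\big]F.$$
Consequently,
$$\|T_N(z)\|\le\frac{4|z|^2}{\mathrm{dist}(z,\mathrm{spec}\,Y)}+2|z|.\tag{7}$$
Let $D=T_N-T_{N'}=T_N(R_N-R_{N'})T_{N'}$. Since $\|R_N-R_{N'}\|\le\eta|z|^{-2}$,
$$\|D(z)\|\lesssim|z|^2\min\{|\mathrm{Im}\,z|^{-1},\ \eta|\mathrm{Im}\,z|^{-2}\}.\tag{8}$$

Orient the line $\mathrm{Re}\,z=1$ downward and the line $\mathrm{Re}\,z=-1$ upward. Cauchy's formula and the spectral theorem give
$$\Phi_j(N)-\Phi_j(N')=\frac1{2\pi i}\sum_\pm\int_{\mathrm{Re}\,z=\pm1}(z\mp1)z^{-j-2}D(z)\,dz.$$
The factor $z\mp1$ makes this valid even if $\pm1$ is an eigenvalue.

For $j=0$ and $|\mathrm{Im}\,z|\ge1$, write $(z\mp1)z^{-2}=z^{-1}\mp z^{-2}$. The function $z^{-1}D(z)$ is analytic off the real axis and vanishes at infinity in the strip $|\mathrm{Re}\,z|\le1$. Its integrals over the four half-lines can therefore be replaced by integrals over the two segments $[-1,1]\pm i$.

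Thus, for every $j$,
$$\Phi_j(N)-\Phi_j(N')=\int(T_N-T_{N'})\,d\pi_j.\tag{9}$$
Here $\pi_j$ is a fixed, conjugation-symmetric complex measure on these lines and segments. Its total variation is $O(1)$, uniformly in $j$.

On the part with $t=|\mathrm{Im}\,z|<1$, the density is at most $t$. By (8), this part contributes $O(\int_0^1\min\{1,\eta/t\}\,dt)=O(\eta\log(1/\eta))$. The rest contributes $O(\eta)$. ∎

### A.3 Proof of Lemma 4

Let $P$ be the spectral projector of $Y$ on $\{|y|>b\}$, and let $P^\perp=I-P$. Both are block diagonal. Since $\|M^\star Y^{-1}P\|\le2$, equation (6) gives $P=\sum_kN^kFB_k$ with $\|B_k\|\le2b^{-k}$.

For a dilation $D$, write $D_\perp=P^\perp DP^\perp$. If $D_\perp=0$, then $D=PD+P^\perp DP$. Lemma 3(c) then gives $|\langle\Xi\circ D,D\rangle|\lesssim\delta\|D\|_{\rm F}^2$, so $p^{-1}\|\mathcal P_\Omega D\|_{\rm F}^2\ge\frac12\|D\|_{\rm F}^2$. Every dilation therefore satisfies
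$$\|D\|_{\rm F}\le\sqrt{2/p}\,\|\mathcal P_\Omega D\|_{\rm F}+3\sqrt n\,\|D_\perp\|_{\rm F}.\tag{10}$$

Let $\tilde Z=f(Y)$ and $\tilde W=Y-\tilde Z$, and let $\mathcal E$ be the residual in Lemma 3(a). Take any minimizer $Z$; one exists by coercivity. Put $W=p^{-1}\mathcal P_\Omega(M-Z)$ and $D=Z-\tilde Z$. Then
$$W-\tilde W=-p^{-1}\mathcal P_\Omega D-\mathcal E.$$
The matrix $\tilde W$ commutes with $P$, and $\|P^\perp\tilde W\|\le b$. Hence $\tilde W+(1-b)\,\mathrm{sgn}(D_\perp)\in\partial\|\tilde Z\|_*$. Monotonicity of the subdifferential gives
$$p^{-1}\|\mathcal P_\Omega D\|_{\rm F}^2+(1-b)\|D_\perp\|_*\le\|\mathcal E\|_{\rm F}\|D\|_{\rm F}.$$
Together with (10), this yields $\|D\|_{\rm F}\le8\|\mathcal E\|_{\rm F}\le n^{-24}$, and so $\|W-\tilde W\|\le n^{-22}$. In particular $\|Z+W-M^\star\|<1$. By Weyl's inequality, $Z=S_1(Z+W)$ has rank at most $r$.

Now let $D$ be the difference of two minimizers. Strict convexity of the loss gives $\mathcal P_\Omega D=0$. The two minimizers thus share the subgradient $W$, which implies $W^2D=D$. It follows that
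$$\|P^\perp D\|_{\rm F}\le b^2\|P^\perp D\|_{\rm F}+2n^{-22}\|D\|_{\rm F},$$
and (10) forces $D=0$. ∎

## B A moment estimate

### B.1 Sums over graphs

**Lemma 6.** *Consider a connected multigraph with $v$ vertices and $a$ edges, loops allowed. Suppose each edge carries an $n\times n$ matrix $XX'^\top$, where $X$ and $X'$ have spectral norm at most $1$ and row norms at most $\nu$. Suppose each bridge carries $n^{-1}\mathbf 1\mathbf 1^\top$. Fix the label of one root vertex, and sum the product of the edge entries over all labels in $[n]$ of the other vertices. The result has modulus at most $\nu^{2(a-v+1)}$.*

*Proof.* We allow in addition a weight of modulus at most $1$ at each vertex. The number $a-v+1$ is additive over the blocks of the graph, and summing out a terminal block leaves a weight at its cut vertex. So it suffices to treat a single rooted block. A loop gives at most $\nu^2$, and a bridge gives at most $1$.

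Any other block has an $st$-numbering [LEC67]. This is an ordering in which the root comes first, a chosen neighbor of the root comes last, and every other vertex has both an earlier and a later neighbor. Direct all edges forward, except that one edge between the last vertex and the root is directed into a copy of the root placed at the end. The orientation is acyclic, and every non-root vertex has an incoming and an outgoing edge.

Write each edge entry as an inner product of a row of $X$ and a row of $X'$. A non-root vertex with weight $w$ then acts as the operator
$$\sum_iw_i\Big(\bigotimes_{\rm out}X_i\Big)\Big(\bigotimes_{\rm in}X_i'\Big)^\top.$$
A matrix whose rows are tensor products of $k\ge1$ such rows has norm at most $\nu^{k-1}$. Indeed, its Gram matrix is an entrywise product of $k$ Gram matrices, and $\|B\circ B'\|\le\max_iB_{ii}\,\|B'\|$ for $B\succeq0$. The vertex operator thus has norm at most $\nu^{\deg-2}$.

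The sum is obtained by composing these operators, tensored with identities, between two vectors supplied by the root. The norms of these vectors have product at most $\nu^{\deg({\rm root})}$. The total is at most $\nu^{2a-2(v-1)}$. ∎

### B.2 Diagrams

A *diagram* is a multigraph with at most $L$ vertices and at most $L$ edges. The edges are of three kinds:

- $q$ *noise edges*, carrying $H$;
- $g$ *Gram edges*, each carrying a deterministic matrix $FBF^\top$ with $\|B\|\le1$;
- $m$ *chords*, carrying $\Xi$.

The noise and Gram edges must form one or two closed walks, which use each of these edges once and together visit all vertices. A single vertex counts as a closed walk.

The *clusters* are the $c$ components left after deleting the Gram edges, so $c\le g+2$. A set of $c'$ clusters is declared *centered*. The *value* of the diagram is the sum, over all labelings of its vertices by $[2n]$, of the product of the edge entries. In this product, the contribution of each centered cluster has its expectation subtracted.

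**Lemma 7.** *There is an absolute constant $C_0$ such that, if $\rho\le L^{-C_0}$,*
$$|\mathbb E\,{\rm value}|\le n^2L^{C_0(g+1)}(2\tau)^q\rho^m\nu^{2(g-m-c)+c'}.$$

*Proof.* The *pattern* of a labeling records its classes of equally labeled vertices, and the side (row or column) of each class. We may assume that all noise edges and chords join opposite sides. A *site* is a pair of classes joined by such an edge. The expectation of the random entries depends only on the pattern.

*Step 1: the random entries.* Consider a site with $a$ chords and $h$ noise edges. Its expectation vanishes unless $h\ge2$, or $h=0$ and $a\ge2$. In those cases it has modulus at most
$$\omega(a,h)=p^{1-a}\big(\tau/\sqrt{np}\big)^hL^{2(h-2)_+}.$$
This uses $\sigma/p=\tau/\sqrt{np}$ and $\mathbb E|E_{ij}|^h\le\sigma^hL^{2(h-2)}$ for $2\le h\le L$.

Expanding the centerings gives $2^{c'}$ products of expectations. Since $\omega(a,h)\omega(a',h')\le\omega(a+a',h+h')$, each product is bounded by the product of $\omega$ over the sites. The vanishing conditions above still apply. Moreover, the expectation vanishes unless every centered cluster shares a site with another cluster. So in a contributing pattern, the graph of classes and sites has at most $c-c'/2$ components.

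Suppose the pattern has $v$ classes, $S_1$ sites with noise, and $S_0$ sites with only chords. Then $S_0\le m/2$, and the integers
$$d=q-2S_1,\qquad y=\lfloor S_0+S_1+c-c'/2-v\rfloor$$
are nonnegative. The random entries contribute at most
$$2^{c'}n^{-S_1}p^{S_0-m}\tau^q\big(L^2/\sqrt{np}\big)^d.$$

*Step 2: the Gram entries.* Form a graph on the classes from the Gram edges, adding one edge $n^{-1}\mathbf 1\mathbf 1^\top$ for each site with noise. This absorbs the factor $n^{-S_1}$. The graph has at most two components. No Gram edge is a bridge, because the rest of its closed walk joins its endpoints. By Lemma 6, the sum over all labels on the prescribed sides is at most $n^2\nu^{2(g+S_1-v)}$.

We need the sum over distinct labels. Lemma 6 still applies after classes are merged, and each merger gains a factor $\nu^2$. Möbius inversion on the partition lattice therefore costs at most $\prod_{i<v}(1+i\nu^2)\le2$. Since $\rho^{2(m-S_0)}\le\rho^m$, one pattern contributes at most
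$$2^{c'+1}n^2\tau^q\rho^m\nu^{2(g-m-c)+c'}\cdot\nu^{2y}\big(L^2/\sqrt{np}\big)^d.\tag{11}$$

*Step 3: counting patterns.* Follow the walks. Call the start of a walk, or a Gram step, a *jump*. There are at most $g+2$ jumps. A site is *open* while it has been crossed by exactly one noise step. A noise step is *regular* if it enters a new class, or if it crosses the only open site at the current class.

A pattern is determined by one bit for each regular step, the positions and targets of the irregular steps, and the targets of the jumps. The irregular steps are of three types.

(i) First crossings that end in an old class. There are at most $S_1-(v-g-2)\le y+g+2$ of these.

(ii) Third or later crossings. There are $d$ of these.

(iii) Second crossings that leave a class with at least two open sites.

To count type (iii), consider the potential
$$\sum_{\text{classes }x}\big(\#\{\text{open sites at }x\}+\mathbf 1\{x\text{ is current}\}-2\big)_+.$$
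It starts at zero, and regular steps do not increase it. Type (i) increases it by at most $2$. Type (ii) and jumps increase it by at most $1$. Type (iii) decreases it by at least $1$. So there are at most $3y+2d+4(g+2)$ irregular steps in all.

Hence there are at most $2^qL^{C(g+1+y+d)}$ patterns with given $(y,d)$, for an absolute constant $C$. Multiply by (11) and sum over $y$ and $d$. Both $\nu$ and $(np)^{-1/2}$ are at most $\rho$, so the two geometric series converge when $C_0$ is large. ∎

## C Proof of Lemma 3

### C.1 Words and their norms

We define formal expressions recursively. A *word* is a finite, possibly empty, product of *atoms*, and $|w|$ denotes the number of atoms in that product. An atom is either $H$ or
$$-\Xi\circ\big(uF\,[B_0G_1B_1\cdots G_tB_t]\,F^\top u'\big),\qquad t\ge0.\tag{12}$$
Here $u,u'$ are words, and the $B_i$ are *slots* to be filled by $2r\times2r$ matrices. Each *factor* $G_i$ has one of two forms:

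- $F^\top wF$, where $w$ is a word containing $\Xi$;
- the *centered* form $F^\top(H^k-\mathbb EH^k)F$, where $k\ge1$.

We put $|G_i|=|w|$ in the first case and $|G_i|=k$ in the second. A word with no factors at any depth is *plain*.

For any such expression, let $q$ count its copies of $H$, with a centered factor counting $k$. Let $m$ count its copies of $\Xi$ plus its centered factors. Its *degree* is $m+q$. A word has at most $2m$ slots, since every uncentered factor has its own outermost $\Xi$. A plain word has exactly $m$ slots.

Put $L_0=\lceil30\log n/\log(1/b)\rceil$. A word of degree at most $L_0$ is a string of length $O(L_0)$ over a fixed alphabet, so there are $n^{O(1)}$ such words. Choose an integer $s=O(\log n)$ so that $n^4b^{2s}$ times the number of pairs of these words is at most $n^{-11}$.

For a large absolute constant $C_1\ge C_0$, define
$$\phi_1=\|w\|,\quad\phi_2=\frac{\|wF\|_{2,\infty}}{L^{C_1}\nu},\quad\phi_3=\frac{\|F^\top(w-\mathbb Ew)F\|}{L^{C_1}\nu},\quad\phi_4=\frac{\sup|\langle\Xi\circ D,D'\rangle|}{L^{C_1}\rho}.$$
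In $\phi_1$ the word is nonempty. In $\phi_3$ it is plain, and the expectation is taken with the slots held fixed. In $\phi_4$, the matrix $D$ is $wFX$ or its transpose, $D'$ is $w'FX'$ or its transpose, and $\|X\|_{\rm F},\|X'\|_{\rm F}\le1$. For $\phi_4$, the counts $m$ and $q$ refer to $w$ and $w'$ together. Each $\phi_i$ is a seminorm in each slot separately.

**Lemma 8.** *For words of degree at most $L_0$ whose slots are deterministic and have norm at most $1$,*
$$\mathbb E\phi_i^{2s}\le n^4b^{2s}\big[(L^{C_1}\rho)^mb^{5q}\big]^{2s}.$$

*Proof.* Writing out an entry of $w$ gives a path of noise edges and Gram edges, with one Gram edge for each slot. Each $\Xi$ is a chord joining the two ends of its atom. By induction, the ends of the path lie in one *outer* cluster, and each factor adds one further cluster. The number of slots equals the number of chords plus the number of factors. A centered factor is a centered cluster, which gains $\nu\le\rho$ in Lemma 7.

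The $2s$-th powers of the four numerators are bounded by the following diagrams, each of size $O(\log^2n)\le L$. In this list, the *excess* is the number of Gram edges minus the numbers of chords and clusters.

1. Use $\mathrm{tr}(ww^\top)^s$. The outer clusters merge, and the excess is $-1$.
2. Use $\sum_i\big((wFF^\top w^\top)_{ii}\big)^s$. There are $s$ more Gram edges, and the excess is $s-1$.
3. Use $\mathrm{tr}(BB^\top)^s$ with $B=F^\top(w-\mathbb Ew)F$. The excess is $0$, and there are $2s$ centered clusters.
4. Let $\mathcal T$ and $\mathcal T'$ be the maps $X\mapsto D$ and $X'\mapsto D'$, and let $\mathcal RD=\Xi\circ D$. For each of the four choices of transposes, use $\mathrm{tr}(\mathcal T\mathcal T^*\mathcal R\mathcal T'\mathcal T'^*\mathcal R)^s$. The map $\mathcal T\mathcal T^*$ multiplies on one side by $wFF^\top w^\top$, so the row and column indices follow two closed walks. There are $2s$ more Gram edges and $2s$ more chords. Consecutive new chords share a vertex, so the outer clusters merge and the excess is $-1$.

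By Lemma 7, the four expectations are at most $n^4[(L^{2C_0}\rho)^m(2\tau)^q]^{2s}$ times $1$, $(L^{C_0}\nu)^{2s}$, $(L^{C_0}\nu)^{2s}$ and $(L^{C_0}\rho)^{2s}$, respectively. The spare factor $b^{2s}$ comes from $2\tau\le b^6$ if $q\ge1$, and from enlarging $C_1$ otherwise. ∎

### C.2 Summing the words

Put $\xi=L^{2C_1+2}\rho\sqrt\chi$ and $A=3(3C_1+4)$. Then $L^{C_1}\xi=\delta/L$, and $\varepsilon\le1$ implies $\rho\le L^{-C_0}$. Give each expression the weight ${\rm wt}=\xi^mb^{5q}$.

Let $x_k$ be the sum of $b^{-\deg}{\rm wt}$ over the atoms other than $H$ of degree at most $k$. As long as $x_k$ is small, (12) gives
$$x_{k+1}\le\frac\xi b\,(1-b^4-x_k)^{-2}\big(1-O(x_k+\xi)\big)^{-1}.$$
By induction, $x_k\le2\xi/(b(1-b^4)^2)$ for all $k$. Summing over the words with $|w|=k$, we obtain
$$\sum b^{-\deg w}{\rm wt}(w)\le b^{3k},\qquad\sum_{w\ne H^k}{\rm wt}(w)\lesssim k\xi b^{3k},\qquad\sum_{\deg w\ge L_0}{\rm wt}(w)\le n^{-30}b^{3k}.\tag{13}$$
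Similarly, the sum of $b^{-\deg}{\rm wt}$ over all factors is $O(\xi)$.

In each of the two cases below, we assign values to the atoms of degree at most $L_0$ so that, with probability $1-O(n^{-10})$,
$$\phi_i\le\xi^mb^{5q}\quad(i=1,\dots,4)\quad\text{for all words of degree at most }L_0.\tag{14}$$
We take $N$ to be the sum of these atoms.

Expand $N^k$ into words. Each word has norm at most its weight, by submultiplicativity. Apply (14) to the words of degree at most $L_0$. For the others, use the last bound in (13) together with $\|\Xi\|_\infty\le n$. This gives $\|H\|\le b^5$, $\|N\|\le b^3$, and parts (b) and (c) of Lemma 3. It remains to choose the values so that (14) and part (a) hold.

### C.3 The case $\chi=1+\mu r^3/n$

Here we use only plain atoms and assign zero to the others. Let $\Psi=(\Psi_j)_{j<L_0}$ be a tuple of symmetric matrices. Fill the slot in (12) with $\Psi_{|u|+|u'|}$, at every depth, and call the resulting sum $N(\Psi)$. It is a dilation. We look for $\Psi$ with $\Psi_j=\Phi_j(N(\Psi))$ for all $j<L_0$.

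*A deterministic center.* Let $\hat N=N\min\{1,b/\|N\|\}$. By Lemma 1, the continuous map $\Psi\mapsto(\mathbb E\Phi_j(\hat N(\Psi)))_j$ sends the set $\{\max_j\|\Psi_j\|\le5\}$ into itself. By Brouwer's theorem it has a fixed point $\bar\Psi$, which is deterministic. Put
$$\zeta=L^{C_1+1}\nu,\qquad\mathcal B=\{\Psi:\max_j\|\Psi_j-\bar\Psi_j\|\le\zeta\}.$$

*Uniformity on $\mathcal B$.* Let $O$ be a Haar orthogonal $2r\times2r$ matrix. Every $B$ satisfies $B=2r\,\mathbb E[\langle B,O\rangle O]$ and $\mathbb E\langle B,O\rangle^2\le\|B\|^2$. By Cauchy–Schwarz, every seminorm $\phi$ obeys
$$\sup_{\|B\|\le\zeta}\phi(\bar\Psi_j+B)\le\sqrt2\,(5+2r\zeta)\big(\mathbb E\phi(O_j)^2\big)^{1/2},$$
where $O_j$ equals $\bar\Psi_j/5$ or $O$, each with probability one half.

Apply this slot by slot, with independent auxiliary matrices. Then use Jensen's inequality, and apply Lemma 8 conditionally on those matrices. Since $\sqrt2(5+2r\zeta)L^{C_1}\rho\le\xi$, we get
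$$\mathbb E\sup_{\Psi\in\mathcal B}\phi_i^{2s}\le n^4b^{2s}(\xi^mb^{5q})^{2s}.$$
By Markov's inequality and a union bound, (14) holds for all $\Psi\in\mathcal B$ on an event of probability $1-O(n^{-10})$. We work on this event.

*A random fixed point.* For deterministic slots, Lemma 8 gives $\|\mathbb Ew\|\le(L^{C_1}\rho)^mb^{5q}\prod\|B_i\|$. Changing one slot at a time shows that
$$\|\mathbb Ew(\Psi)-\mathbb Ew(\bar\Psi)\|\le\zeta\,{\rm wt}(w)\,\mathbf 1\{m\ge1\}\qquad\text{for each }\Psi\in\mathcal B.$$
Let $\Gamma_k$ be the sum of $F^\top\mathbb Ew(\bar\Psi)F$ over the plain words with $|w|=k$ and degree at most $L_0$. It is deterministic. The bound on $\phi_3$ and (13) give, for all $\Psi\in\mathcal B$,
$$\sum_{k\ge1}\|F^\top N(\Psi)^kF-\Gamma_k\|\lesssim L^{C_1}\nu+\zeta\xi+n^{-30}\lesssim\zeta/L.$$
An independent copy $N'(\bar\Psi)$ obeys the same bound with probability $1-O(n^{-10})$. Apply Lemma 2 to $N(\Psi)$ and this copy, and average over the copy. Since $\bar\Psi_j=\mathbb E\Phi_j(\hat N'(\bar\Psi))$,
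$$\|\Phi_j(N(\Psi))-\bar\Psi_j\|\lesssim(\zeta/L)\log n+n^{-10}=o(\zeta).$$
So $\Psi\mapsto(\Phi_j(N(\Psi)))_j$ maps $\mathcal B$ into itself. Take a fixed point $\Psi$, and set $N=N(\Psi)$.

*The residual.* Expand the powers of $N$ in (5) into pairs of words $(u,u')$. After applying $-\Xi\circ$, the pairs of total degree less than $L_0$ give exactly $N-H$. By (13), the other pairs sum to a matrix of norm $O(n^{-30})$ before $\Xi$ is applied. The residual thus has Frobenius norm $O(n^{3/2}n^{-30})$, which proves part (a).

### C.4 The case $\sigma_{\min}\ge3$

Now no eigenvalue is near the kinks of $f$, and the cores can be expanded as well. Put
$$R_0(z)=\sum_{0\le k<L_0}z^{-k-1}F^\top\mathbb E[H^k]F,\qquad T_0=(\Lambda^{-1}-R_0)^{-1}.$$
By Lemma 8, we can fix a realization $H'$ of $H$ with $\|H'\|\le b^5$ and $\|R_{H'}(z)-R_0(z)\|\lesssim\xi|z|^{-2}$ for $|z|\ge1$. The spectrum of $M^\star+H'$ avoids $\{b<|y|<2\}$. So (7) gives $\|T_{H'}(z)\|\lesssim|z|$ on the supports of the measures $\pi_j$.

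A Neumann series shows that $T_0$ exists there, with $\|T_0-T_{H'}\|\lesssim\xi$ and $\|T_0\|\lesssim|z|$. The deterministic matrices
$$\Phi_j^0=\Phi_j(H')+\int(T_0-T_{H'})\,d\pi_j$$
have norm $O(1)$. By (9), every symmetric $N$ with $\|N\|\le b$ satisfies
$$\Phi_j(N)=\Phi_j^0+\int(T_N-T_0)\,d\pi_j.\tag{15}$$

Assign values to the atoms recursively. With $j=|u|+|u'|$, replace the bracket in (12) by $\Phi_j^0$ if $t=0$, and otherwise by
$$\int T_0(z)\prod_{i=1}^t\big(z^{-|G_i|-1}G_i\,T_0(z)\big)\,d\pi_j(z).\tag{16}$$
These values are real, and transposition permutes the atoms of each degree. So their sum $N$ is a dilation.

Because $|G_i|\ge1$, the integrand in (16) is a scalar of modulus at most $1$ times a bracket whose slots are $T_0(z)/z$. Split these slots into real and imaginary parts. Each word then becomes an integral, against a measure of total variation $O(1)^m$, of words with deterministic slots of norm at most $1$. Minkowski's inequality, Lemma 8 and a union bound give (14). In particular, every factor of degree at most $L_0$ has norm at most its weight.

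By (13),
$$R_N(z)-R_0(z)=\sum_{\deg G\le L_0}z^{-|G|-1}G+O(n^{-30})|z|^{-2},$$
and the right side has norm $O(\xi)|z|^{-2}$. Hence the series
$$T_N-T_0=\sum_{t\ge1}T_0\big((R_N-R_0)T_0\big)^t$$
converges uniformly on the supports. By (15), $\Phi_j(N)$ equals $\Phi_j^0$ plus the sum of the brackets (16) over all such factors, up to an error $O(n^{-30})$. A bracket has norm at most $O(1)^{t+1}\prod_i{\rm wt}(G_i)$.

Insert this into (5) and expand the powers of $N$. After applying $-\Xi\circ$, the terms of total degree less than $L_0$ give exactly $N-H$. The bounds of Appendix C.2 show that the norms of all terms, multiplied by $b^{-\deg}$, have sum $O(1)$. The remaining terms therefore sum to $O(b^{L_0})=O(n^{-30})$, and part (a) follows as before. ∎

## D Proof of Lemma 5

(a) Work on the event $\|H\|\le b^5$. Let $Q=[\,b^{-k}H^kF\,]_{k\ge0}$ and $a=\|Q\|_{2,\infty}$. Fix an index $i$. Let $H'$ be $H$ with row and column $i$ set to zero, and define $Q'$ from $H'$ in the same way. Telescoping $H^k-H'^k$ in either order gives
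$$\|Q-Q'\|_{\rm F}\lesssim\min\{\|(H-H')Q\|_{\rm F},\ \|(H-H')Q'\|_{\rm F}\}.$$
Since $HQ/b$ is a submatrix of $Q$, the first quantity is at most $2a$. So $\|Q'\|_{2,\infty}\lesssim a$. Row $i$ of $Q'$ is $[F_i,0,\dots]$, so the second quantity gives
$$\|Q_i\|_2\lesssim\nu+\Big\|\sum_jH_{ij}Q'_j\Big\|_2.$$

We use the following consequence of [Ada08, Theorem 4]. For independent centered vectors $X_j$ in a Hilbert space, with probability at least $1-n^{-12}$,
$$\Big\|\sum X_j\Big\|\lesssim\mathbb E\Big\|\sum X_j\Big\|+\Big(\log n\sup_{\|u\|=1}\sum\mathbb E\langle u,X_j\rangle^2\Big)^{1/2}+\log n\,\big\|\max_j\|X_j\|\big\|_{\psi_1}.$$
Apply it to $X_j=H_{ij}Q'_j$, conditionally on any $H'$ with $\|H'\|\le b^5$. We have $\|Q'\|\lesssim1$, $\|Q'\|_{\rm F}\lesssim\sqrt r$, $\mathbb EH_{ij}^2\le1/n$ and $\|H_{ij}\|_{\psi_2}\lesssim(np)^{-1/2}$. A union bound over $i$ yields
$$a\lesssim\bar\nu+a\,\frac{\log^2n}{\sqrt{np}}.$$
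The last term can be absorbed, so $a\lesssim\bar\nu$.

(b) The $k$-th term of the sum is at most $2b^{5k}$, so it suffices to treat each fixed $k$. The bound on $\phi_3$ in (14) gives $\|F^\top(H^k-\mathbb EH^k)F\|=o(1)$.

An entry of $\mathbb EH^k$ is a sum over walks that cross each of their sites at least twice. Consider walks with $S$ sites and $v\le S+1$ vertices. They contribute $O(n^{v-1-S}(np)^{S-k/2})$ to a diagonal entry, and $n^{-1}$ times this bound to an off-diagonal entry.

The leading case is $k=2S$ and $v=S+1$, which is a tree with every edge crossed twice. Such a walk is closed, and the possible shapes are counted by the Catalan number. So the diagonal entries are $\langle e,J^ke\rangle+o(1)$, and the off-diagonal entries are uniformly $o(1/n)$. Therefore $\|\mathbb EH^k-\langle e,J^ke\rangle I\|=o(1)$. ∎
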